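# Recursive Median Cascades: Efficiency and Detail Preservation

Claude

*Autonomous unpublished manuscript*

We determine the order of noise suppression of the recursive median sieve, the cascade of recursive medians of widths $3,5,\dots,2\ell+1$ which deletes outlier patches in order of their length. The noise is i.i.d. with median zero and a density that is continuous and positive at zero. If its variance is finite, the filtered noise has mean square of exact order $\ell^{-2\theta}$, where $\theta\approx0.399$ solves an explicit integral equation. Applied retrospectively, the cascade separates isolated outlier patches from shifts of a given size within a range of durations that does not grow with $\ell$. For bounded piecewise Lipschitz signals of length $N$ with well separated shifts, the best worst-case mean square error of the truncated output has exact order $N^{-2\theta/(1+\theta)}\approx N^{-0.571}$. The proof rests on a positive recursion that holds exactly at every threshold above the median.

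KEY WORDS: Signal extraction; Recursive median sieve; Outlier patches; Efficiency; Coarsening.

## 1 Introduction

A filter for monitoring data has to judge a deviation by its duration. Up to $\ell$ subsequent deviating observations are artifacts, while a longer sequence is a relevant shift. Fried, Einbeck and Gather (2007) design weighted repeated medians for this purpose. They ask for a response that stays at zero up to the critical duration and then jumps to the full size of the shift, together with Lipschitz continuity and efficient noise suppression. Their guarantees concern noise-free data and unboundedly large outliers. Moderate deviations in noise are treated by simulation.

In this last situation a single running median does not give the desired response. Suppose that a fraction $\tau$ of a long window is shifted by a fixed amount in Gaussian noise. By the law of large numbers, the median converges to a value that increases continuously in $\tau$, so the transition is spread over durations of order $\ell$. Correspondingly, Arias-Castro and Donoho (2009) show that running medians and moving averages have the same worst-case mean square error, of order $N^{-1/2}$, for signals with shifts. They obtain the minimax order $N^{-2/3}$ from two medians of very different widths. They leave open the long compositions with slowly growing widths that go back to Tukey (1977), and point to the dependence created by each pass.

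We analyze the recursive form of such a composition, the recursive median sieve $S_\ell$ (Bangham, Ling and Young 1996; Alliney 1996). It removes patches of length 1, then those of length 2, and so on up to $\ell$. It needs no scale estimate and has Lipschitz constant 1. Its behavior in noise is governed by the solution $\theta\approx0.399$ of

$$(1-\theta)\int_1^\infty\{F(s)-1\}\,s^{-\theta}\,ds=1,\qquad F=2e^{\gamma}\sum_{j\ \mathrm{odd}}\frac{h^{*j}}{j!}. \tag{1}$$

Here $h(s)=s^{-1}1_{\{s\ge1\}}$, $*$ denotes convolution, and $\gamma$ is Euler's constant. The function $F$ is known in number theory as the upper function of the linear sieve (Jurkat and Richert 1965).

For i.i.d. noise with median zero and a density that is continuous and positive at zero, we prove three results.

* If the noise has finite variance, the filtered noise has mean square of exact order $\ell^{-2\theta}$ (Theorem 1).
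* On a constant signal, an isolated patch of at most $\ell-2d$ arbitrary values is removed. A shift lasting more than $\ell+2d$ points is reproduced except within $d$ points of its ends. In both cases the error is $O_P(d^{-\theta})$, uniformly in $\ell\ge d$ and in the size of the deviation (Theorem 2).
* For bounded piecewise Lipschitz signals with well separated shifts, the worst-case mean square error of the truncated output has exact order $\ell^{-2\theta}+\ell^2/N^2$ (Theorem 3). With the best $\ell$, the cascade therefore beats running medians and moving averages, but misses the minimax order.

Section 2 defines the filter and discusses earlier work. Section 3 derives exact recursions and inequalities, and Section 4 obtains the order of noise suppression from them. Section 5 treats signals with shifts and outliers, and Section 6 concludes.

## 2 Recursive median filtering

### 2.1 Recursive medians and their cascade

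Let $n\diamond x$ denote $n$ copies of $x$. The recursive median of width $2n+1$ (Nodes and Gallagher 1982) can be written as a weighted median. We define it and the cascade by

$$(R_ny)_t=\operatorname{med}\{n\diamond(R_ny)_{t-1},\,y_t,\dots,y_{t+n}\},\qquad S_\ell=R_\ell\circ\dots\circ R_1, \tag{2}$$

with $S_0$ the identity. A finite record is extended by repeating its first and last values, and the recursion starts at the first value.

We consider observations

$$y_t=g_t+u_t+v_t,\qquad t=1,\dots,N, \tag{3}$$

with signal $g$, outliers $v$ and noise $u$. We assume:

**(N)** The $u_t$ are i.i.d. with median zero and a density that is continuous and positive at zero.

The letters $c,C$ denote positive constants that may change between occurrences, and $\asymp$ means equality up to such factors. Constants in the propositions are absolute, while those in the theorems may depend on the noise distribution. Subscripts indicate further dependence.

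### 2.2 Equivariances, continuity and locality

As a composition of medians, $S_\ell$ preserves order and is location and scale equivariant. Hence it has Lipschitz constant 1 in the supremum norm. It also commutes with a change of sign and with thresholding, so it suffices to study binary sequences (Fitch, Coyle and Gallagher 1984).

A *run* of a binary sequence is a maximal constant stretch. By (2), $(R_ny)_t$ is the value of the last run of $y$ that is longer than $n$ and starts at or before $t$. This gives two properties.

**(S1)** $R_n$ leaves runs longer than $n$ unchanged and creates no new boundaries between runs. Every output run is longer than $n$.

**(S2)** Suppose that two binary sequences agree on an interval whose first $k$ points and last $k$ points form constant blocks. For $n<k$, their images under $R_n$ agree on this interval, and both blocks are unchanged.

Applying (S1) at all thresholds shows that, for real data, $S_\ell y$ is monotone on any $\ell+2$ subsequent points.

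Now let $u$ be doubly infinite and satisfy (N). Almost surely there are blocks of $\ell+1$ positive and of $\ell+1$ negative values on both sides of any $t$. By (S2), the output at $t$ is the same for all finite records containing these blocks. This defines a stationary ergodic sequence $S_\ell u$. The same construction applies to Bernoulli sequences.

### 2.3 Related approaches

Arce and Gallagher (1988) analyze the output distribution of a single recursive median. Anguelov, Butler, Rohwer and Wild (2010) derive output distributions of the related LULU smoothers. We know of no previous determination of the order of the output of (2) for large $\ell$.

After thresholding, the cascade is a lattice version of the coarsening model in which the shortest interval repeatedly merges with its two neighbors. The symmetric case of that model is linearized by an inverse hyperbolic tangent (Bray, Derrida and Godrèche 1994; Gallay and Mielke 2003), and we borrow this device in Section 3.3.

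Bray and Derrida (1995) linearize around the symmetric scaling solution of that model. They find that a small imbalance grows with exponent $0.3994$, which agrees numerically with $\theta$. The prediction of the exponent is therefore theirs. A mean square error, however, requires bounds that are uniform in the imbalance, including the range where linearization fails. Balister, Bollobás, Lee and Narayanan (2019) show that in the asymmetric model even deciding which phase prevails can be delicate. Our main new tool is the positivity in Section 3.2, which holds for every imbalance.

## 3 Analytical properties

Let $e=(e_t)$ be i.i.d. Bernoulli with success probability $p\in(0,1)$, and let $q=1-p$. Put

$$e^{(n)}=S_{n-1}e,\qquad m_n=\Pr(e^{(n)}_0=1).$$

By (S1), all runs of $e^{(n)}$ have length at least $n$. We write $A[x]$ for the coefficient of $z^x$ in a power series $A$. Inequalities between series are meant coefficientwise, and a star marks the case $p=1/2$.

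### 3.1 Run lengths

Starting from $A_1=pz/(1-pz)$ and $B_1=qz/(1-qz)$, define $\alpha_n=A_n[n]$, $\beta_n=B_n[n]$ and

$$A_{n+1}=\frac{A_n-\alpha_nz^n}{1-\beta_nz^nA_n},\qquad B_{n+1}=\frac{B_n-\beta_nz^n}{1-\alpha_nz^nB_n}. \tag{4}$$

The coefficients of $A_n$ and $B_n$ vanish below degree $n$ and are positive from there on. We also use

$$U_n=\frac{A_n}{1-A_nB_n},\qquad V_n=\frac{B_n}{1-A_nB_n},\qquad W_n=\frac{A_nB_n}{1-A_nB_n}.$$

**Proposition 1**

*a) The sequence $e^{(n)}$ is a stationary alternating renewal process. The lengths $X_n$ and $Y_n$ of its runs of ones and zeros have generating functions $\kappa_nA_n$ and $B_n/\kappa_n$, where $\kappa_1=q/p$. Put $a_n=\kappa_n\alpha_n$, $b_n=\beta_n/\kappa_n$ and $\lambda_n=1/(EX_n+EY_n)$. Then*

$$\kappa_{n+1}=\kappa_n\frac{1-b_n}{1-a_n},\quad \lambda_{n+1}=\lambda_n\frac{(1-a_n)(1-b_n)}{1-a_nb_n},\quad m_{n+1}=m_n+\frac{n\lambda_n(b_n-a_n)}{1-a_nb_n}. \tag{5}$$

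*b) If $p\ge1/2$, then $B_n\le A_n^*\le A_n$ and $V_n\le U_n^*\le U_n$.*

**Proof of Proposition 1.** a) For $n=1$ the runs are independent and geometric. Assume the statement for $n$.

A run of ones of $e^{(n+1)}$ begins with an input run of ones longer than $n$. It continues with any number of pairs, each consisting of a run of exactly $n$ zeros and an arbitrary run of ones. It ends before the first run of more than $n$ zeros. Runs of zeros are built in the same way.

Whether a boundary survives depends only on the runs to its left and on whether the next run is longer than $n$. The construction therefore regenerates at each surviving boundary, and

$$X_{n+1}\overset{d}{=}X^\circ+\sum_{i=1}^{K}(n+X^{(i)}). \tag{6}$$

All variables on the right are independent. Here $X^\circ$ is distributed as $X_n$ given $X_n>n$, the $X^{(i)}$ are copies of $X_n$, and $\Pr(K\ge i)=b_n^i$. Taking generating functions gives (4) and the formula for $\kappa_{n+1}$. Taking means gives

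$$EX_{n+1}=\frac{(1-a_nb_n)EX_n+n(b_n-a_n)}{(1-a_n)(1-b_n)}.$$

Together with its counterpart for $Y_{n+1}$ and the identity $m_n=\lambda_nEX_n$, this proves (5).

b) Extend $e_1,\dots,e_x$ by zeros on both sides. Let $j$ be odd and $x_1+\dots+x_j=x$. We claim that $S_{n-1}$ turns this word into alternating runs of lengths $x_1,\dots,x_j$, beginning with ones, with probability $A_n[x_1]B_n[x_2]\cdots A_n[x_j]$.

This is clear for $n=1$. The preimages of such a configuration under $R_n$ arise by subdividing each run separately as in a). Summing over the subdivisions gives (4), and the claim follows by induction.

Thus $A_n[x]$ is the probability that the output equals one on all of $1,\dots,x$, and $U_n[x]$ is the probability that it equals one at $1$ and at $x$. Both increase with $p$, since the filter preserves order. Replacing $p$ by $q$ turns $A_n,U_n$ into $B_n,V_n$. □

### 3.2 Positivity

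Define the difference series

$$P_n=\alpha_nz^n-(1-z)U_n,\qquad Q_n=\beta_nz^n-(1-z)V_n,\qquad Z_n=(1-z)W_n.$$

The first two have no terms of degree at most $n$, and the third has none of degree below $2n$.

**Proposition 2** *We have $P_n,Q_n,Z_n\ge0$ and $P_{n+1}[3n]\ge\alpha_n^2\beta_n$. For $x\ge n$, the coefficients $U_n[x]$ and $V_n[x]$ decrease weakly to $r_n=\lambda_n/\kappa_n$ and $\lambda_n\kappa_n$, while $W_n[x]$ increases weakly to $\lambda_n$.*

**Proof of Proposition 2.** Initially $P_1=Q_1=Z_1=pqz^2$. For the induction step we omit the index $n$, use primes for $n+1$, and write $\zeta=z^n$. The identity

$$(1-\beta\zeta A)(1-\alpha\zeta B)-(A-\alpha\zeta)(B-\beta\zeta)=(1-\alpha\beta\zeta^2)(1-AB)$$

turns (4) into

$$\begin{aligned}
(1-\alpha\beta\zeta^2)U'&=U-\alpha\zeta(1+2W)+\alpha^2\zeta^2V,\\
(1-\alpha\beta\zeta^2)V'&=V-\beta\zeta(1+2W)+\beta^2\zeta^2U,\\
(1-\alpha\beta\zeta^2)W'&=W-\beta\zeta U-\alpha\zeta V+\alpha\beta\zeta^2(1+W).
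\end{aligned} \tag{7}$$

Multiplying by $1-z$ gives

$$\begin{aligned}
(1-\alpha\beta\zeta^2)Z'&=(1+\alpha\beta\zeta^2)Z+\beta\zeta P+\alpha\zeta Q-\alpha\beta(z^{2n}+z^{2n+1}),\\
(1-\alpha\beta\zeta^2)P'&=P+2\alpha\zeta Z+\alpha^2\zeta^2Q-(\alpha-\alpha')z^{n+1}-\alpha^2\beta z^{3n}-\alpha\alpha'\beta z^{3n+1}.
\end{aligned}$$

It suffices to show that both right-hand sides are nonnegative. In the first, negative terms occur only in degrees $2n$ and $2n+1$, where the left-hand side vanishes.

For the second, note that $U[n+1]=A[n+1]=\alpha'$ and $V[n+1]=B[n+1]=\beta'$. Hence

$$P[n+1]=\alpha-\alpha',\quad Q[n+1]=\beta-\beta',\quad Z[2n]=\alpha\beta,\quad Z[2n+1]=\alpha\beta'+\alpha'\beta-\alpha\beta .$$

The negative term of degree $n+1$ cancels. In degree $3n$ at least $\alpha^2\beta$ remains. In degree $3n+1$ we use $Z[2n+1]\ge0$ and

$$\alpha Z[2n+1]+\alpha^2Q[n+1]=\alpha\alpha'\beta.$$

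Thus $P'\ge0$, and $Q'\ge0$ by symmetry. The limits follow from Abel's theorem, since $(1-AB)/(1-z)\to1/\lambda$ as $z\uparrow1$. □

From now on $p\ge1/2$. We measure the imbalance between ones and zeros by

$$G_n=Q_n-\frac{\beta_n}{\alpha_n}P_n,\qquad \Gamma_n=\sum_xG_n[x],\qquad I_n=\frac{V_n}{\kappa_n}-\kappa_nU_n .$$

The next result shows that $G_n$ evolves like the distribution of a killed Markov chain. At stage $n$, the mass at $n$ either jumps to the right or is lost.

**Proposition 3** *Let $p\ge1/2$.*

*a) We have $G_1=q(p-q)z^2$ and, for $x>n\ge2$,*

$$G_n[x]=G_{n-1}[x]+G_{n-1}[n]\,\frac{P_n[x]}{\alpha_n}. \tag{8}$$

*In particular $G_n\ge0$ and $\Gamma_n=\lambda_n(b_n-a_n)/\alpha_n\ge0$. Hence $\kappa_n\le1$ is nonincreasing and $m_n\ge1/2$ is nondecreasing in $n$.*

*b) We have $0\le I_n[x]\le b_n-a_n$, and*

$$U_n^*\le U_n\le\kappa_n^{-2}U_n^*,\qquad \sum_x(x-n)G_n[x]\le2m_n-1. \tag{9}$$

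*c) We have $\kappa_n\sum_{x\ge n}(U_n[x]-r_n)\le1-m_n$, and*

$$\sum_{n\le k<2n}a_k\le\Pr(X_n<2n)\le1-m_n\le\tfrac12 . \tag{10}$$

**Proof of Proposition 3.** a) By (7), $\beta U'-\alpha V'=\beta U-\alpha V$. Taking differences gives $Q'[x]-(\beta/\alpha)P'[x]=G[x]$ for $x\ge n+2$. Moreover,

$$G[n+1]=\alpha'(\beta/\alpha-\beta'/\alpha').$$

Together these prove (8). The formula for $\Gamma$ follows from $\sum_xP[x]=\alpha-\lambda/\kappa$ and $\sum_xQ[x]=\beta-\lambda\kappa$. The remaining claims follow from (5).

b) We have $I[n]=b-a$ and $I[x]\to0$. For $x>n$,

$$I[x-1]-I[x]=\frac{G[x]}{\kappa}+\frac{b-a}{\alpha}P[x]\ge G[x]\ge0 .$$

This proves the bounds on $I$. In particular $\kappa^2U\le V$, so Proposition 1b) gives the first part of (9). Furthermore,

$$I(z)=\frac{Ez^{Y}-Ez^{X}}{1-Ez^{X}\,Ez^{Y}}\longrightarrow\lambda(EX-EY)=2m-1\qquad(z\uparrow1). \tag{11}$$

Since $\sum_xI[x]=\sum_{x>n}(x-n)(I[x-1]-I[x])$, the second part of (9) follows.

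c) In the same way, $\sum_x(\kappa U[x]-W[x])=\lambda EY=1-m$. For $x\ge n$ we have $\kappa U[x]\ge\lambda\ge W[x]$, which gives the first claim. For $x<2n$ we have $W[x]=0$ and $U[x]\ge A[x]$, so $\Pr(X<2n)\le1-m$.

Finally, (4) gives $\alpha_k=A_n[k]$ for $n\le k<2n$. Hence $a_k\le\kappa_nA_n[k]=\Pr(X_n=k)$. □

### 3.3 The symmetric case and the exponent

**Proposition 4**

*a) We have $\alpha_n^*\le1/(2n)$, $\alpha_n^*=1/(2n)+O(n^{-3})$ and $4e^\gamma n\,r_n^*=1+O(1/n)$.*

*b) Uniformly in $x\ge n$, we have $4e^\gamma n\,U_n^*[x]=F(x/n)+O(x/n^2)$.*

*c) For some $c>0$ and all $n$, we have $\sum_xA_n^*[x]e^{cx/n}\le3$.*

*d) On $[1,\infty)$, the function $F$ is nonincreasing, $F\ge1$, and $\int_1^\infty(F-1)=2$. Equation (1) has a unique solution in $(0,1)$, and $0.38<\theta<0.41$.*

**Proof of Proposition 4.** We omit the stars. Put $\Lambda_n=2\operatorname{artanh}A_n$. Since $A_n=B_n$, recursion (4) becomes $\Lambda_{n+1}=\Lambda_n-2\operatorname{artanh}(\alpha_nz^n)$. Therefore

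$$\Lambda_n=2\sum_{k\ge n}\operatorname{artanh}(\alpha_kz^k),\qquad \Lambda_1=-\log(1-z),\qquad U_n=\tfrac12\sinh\Lambda_n .$$

a) Comparing coefficients in $\Lambda_1$ gives

$$\sum_{j\mid x,\ j\ \mathrm{odd}}\frac2j\,\alpha_{x/j}^{\,j}=\frac1x.$$

Thus $\alpha_x\le1/(2x)$, and the terms with $j\ge3$ sum to at most $\sum_{3\le j\le x}(j/2x)^j=O(x^{-3})$. For $x\ge n$ we obtain

$$x^{-1}-Cx^{-3}\le2\alpha_x\le\Lambda_n[x]\le x^{-1}.$$

By (5),

$$-\log(4r_n)=2\sum_{k<n}\operatorname{artanh}\alpha_k=\sum_x(\Lambda_1[x]-\Lambda_n[x])=\log n+\gamma+O(1/n).$$

b) Let $\mu_n$ put mass $\Lambda_n[k]$ at $k/n$, and let $\mu$ have density $h$. Their distribution functions differ by at most $C/n$. With $s=x/n$, both have mass at most $M=1+\log s$ on $[0,s]$. By telescoping, the distribution functions of their $(j-1)$-fold convolutions differ on $[0,s]$ by at most $CjM^{j-1}/n$.

Now $n\Lambda_n[k]=h(k/n)+O(n^{-2})$, and $h$ has total variation 2. Integration by parts therefore gives

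$$|n\,(\Lambda_n^j)[x]-h^{*j}(s)|\le CjM^{j-1}/n .$$

Divide by $j!$ and sum over odd $j$. The total error is at most $Ce^M/n=O(x/n^2)$.

c) We have $A_n=(1-T)/(1+T)$, where

$$T(z)=(1-z)\prod_{k<n}\frac{1+\alpha_kz^k}{1-\alpha_kz^k}.$$

By a), the product is positive and at most $Cn$ on $[0,e^{1/(4n)}]$. Hence $T\ge-1/2$ on $[0,e^{c/n}]$ for small $c$. The rational function $A_n$ has no pole on this interval and is at most 3 there. Its coefficients are nonnegative, so its series converges there by Pringsheim's theorem.

d) The function $F$ is continuous on $[1,\infty)$. Its monotonicity and the bound $F\ge1$ follow from a), b) and Proposition 2.

The Laplace transform of $h$ is the exponential integral $E_1(v)=-\gamma-\log v+v+O(v^2)$. That of $F$ is therefore

$$2e^\gamma\sinh E_1(v)=1/v+1+O(v).$$

Subtracting $e^{-v}/v$ and letting $v\downarrow0$ gives $\int_1^\infty(F-1)=2$. The left-hand side of (1) thus decreases continuously and strictly from 2 to 0 on $[0,1]$.

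On $[1,3]$ we have $F(s)=2e^\gamma/s$. At $\theta=0.38$ this interval alone contributes more than $1.007$ to (1). At $\theta=0.41$ it contributes less than $0.948$, and the rest is at most $0.59\cdot3^{-0.41}(4-2e^\gamma\log3)<0.033$. □

## 4 Noise suppression

Write $p=1/2+\eta$ with $0<\eta<1/2$, and put $\phi_n=-\log\kappa_n$. By (5),

$$b_n-a_n\le\phi_{n+1}-\phi_n\le\frac{b_n-a_n}{1-b_n}. \tag{12}$$

Propositions 1b) and 4a), together with (9), give

$$\frac cn\le r_n\le\alpha_n\le\frac{1}{2n\kappa_n^2},\qquad \lambda_n\ge\frac{c\kappa_n}{n},\qquad b_n\le\frac1{2n\kappa_n}. \tag{13}$$

### 4.1 Thresholds close to the median

Equation (1) says that the jumps in (8) asymptotically conserve the moment of order $1-\theta$. We need a rate for this statement.

**Proposition 5** *Let $\Delta_n=\alpha_n^{-1}\sum_xP_n[x](x/n)^{1-\theta}-1$. If $\kappa_n\ge3/4$, then $|\Delta_n|\le C(\phi_n+n^{-1/2})^\theta$.*

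**Proof of Proposition 5.** With $f(x)=(x/n)^{1-\theta}$, summation by parts gives

$$\Delta_n=-\frac{r_n}{\alpha_n}+\sum_{x\ge n}\frac{U_n[x]-r_n}{\alpha_n}\{f(x+1)-f(x)\},$$

where $0\le f(x+1)-f(x)\le n^{-1}(x/n)^{-\theta}$. By (9) and Proposition 4,

$$\frac{U_n[x]}{\alpha_n}=\frac{F(x/n)}{2e^\gamma}+O\Big(\phi_n+\frac x{n^2}\Big),\qquad \frac{r_n}{\alpha_n}=\frac1{2e^\gamma}+O\Big(\phi_n+\frac1n\Big).$$

Let $M\ge1$ and insert these approximations for $x<Mn$. Since $F$ is bounded and monotone, the resulting sum differs from the corresponding integral by $O(1/n)$.

The terms with $x\ge Mn$ contribute at most $CM^{-\theta}$, by Proposition 3c) and (13). The same bound holds for the integral over $[M,\infty)$, by Proposition 4d). The main terms cancel by (1), so

$$|\Delta_n|\le C\{M^{1-\theta}(\phi_n+M/n)+M^{-\theta}\}.$$

Choose $M=\max\{1,(\phi_n+n^{-1/2})^{-1}\}$. □

**Proposition 6** *There is $c_0>0$ such that $\eta n^\theta\le c_0$ implies $\phi_n\le1/4$ and $m_n-1/2\asymp\eta n^\theta$.*

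**Proof of Proposition 6.** Let $c_0\le1/16$ and $H_n=\sum_xG_n[x]x^{1-\theta}$. Then $H_1\asymp\eta$ and $\Gamma_n\le n^{\theta-1}H_n$. By (8),

$$H_n-H_{n-1}=G_{n-1}[n]\,n^{1-\theta}\Delta_n,\qquad \Gamma_{n-1}-\Gamma_n=G_{n-1}[n]\,\frac{r_n}{\alpha_n}. \tag{14}$$

*Upper bound.* We show by induction that $\phi_n\le(\eta n^\theta)^{1/2}$ whenever $\eta n^\theta\le c_0$. This holds for $n=1$ and small $c_0$, since $\phi_1\le C\eta$.

Suppose that it holds up to $n$. For $k\le n$ we then have $\kappa_k\ge3/4$, and (13) gives $r_k\asymp\alpha_k\asymp\lambda_k\asymp1/k$ and $b_k\le2/3$. The second identity in (14) now yields

$$\sum_{j<k\le n}G_{k-1}[k]\le C\Gamma_j\le Cj^{\theta-1}H_j .$$

By the first identity and Proposition 5, for $j<k\le\min(2j,n)$,

$$|H_k-H_j|\le CH_j\{(\eta j^\theta)^{\theta/2}+j^{-\theta/2}\}. \tag{15}$$

Summed over $j=1,2,4,\ldots\le n$, the terms in braces are bounded by an absolute constant. Hence $H_k\le C\eta$ for $k\le n$, with $C$ independent of $c_0$.

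It follows that $b_k-a_k\asymp\Gamma_k\le C\eta k^{\theta-1}$, and (12) gives $\phi_{n+1}\le C\eta n^\theta$. For small $c_0$ this closes the induction. By (5),

$$m_{k+1}-m_k=\frac{k\alpha_k\Gamma_k}{1-a_kb_k}\asymp\Gamma_k. \tag{16}$$

Since $m_1=1/2+\eta$, summation gives $m_n-1/2\le C\eta n^\theta$.

*Lower bound.* Choose a large power of two $j_0$, and decrease $c_0$, so that the right-hand side of (15) is at most $H_j/2$ for $j\ge j_0$.

For $2\le k\le j_0$, recursion (8) gives $\Gamma_k\ge\Gamma_{k-1}\sum_xP_k[x]/\alpha_k$. The last factor is at least $\alpha_{k-1}^2\beta_{k-1}/\alpha_k\ge ck^{-2}$, by Proposition 2 and the inequality $\beta\ge\kappa^2\alpha$. Thus $H_k\ge\Gamma_k\ge c\eta$ up to $j_0$. From there on, (15) shows that $H_k\ge c\eta$ throughout the range $\eta k^\theta\le c_0$.

By (9),

$$c\eta k^\theta\le k^\theta H_k\le\sum_xxG_k[x]\le k\Gamma_k+2m_k-1 .$$

For $n\ge2$, average this over $j\le k<2j$ with $j=\lfloor n/2\rfloor$. By (16) and the monotonicity of $m_k$, the average of the right-hand side is at most $C(2m_n-1)$. The case $n=1$ is immediate. □

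### 4.2 Thresholds away from the median

Proposition 6 takes the imbalance up to a small constant at lengths of order $\xi=\eta^{-1/\theta}$. We now show that the zeros disappear on this same scale.

**Proposition 7** *For every $k\ge1$, all $n\ge1$ and all $\eta\in(0,1/2)$,*

$$1-m_n\le C_k\,q\,(1+\eta n^\theta)^{-k}.$$

**Proof of Proposition 7.** *Step 1: a criterion for decay.* For an integer $j\ge2$ put $M_n=\sum_xx^jB_n[x]=\kappa_nEY_n^j$. By (4),

$$B_{n+1}\le B_n\sum_{i\ge0}(\alpha_nz^nB_n)^i.$$

Since $Y_n\ge n$ and $\alpha_nB_n(1)=a_n\le1/2$, Minkowski's inequality gives

$$M_{n+1}\le M_n\sum_{i\ge0}a_n^i(2i+1)^j\le M_n(1+D_ja_n),$$

where $D_j$ depends only on $j$. Moreover, $1-m_n=r_n\sum_xxB_n[x]$, and $r_n$ is nonincreasing by (5). Hence, for $n\ge s$,

$$1-m_n\le r_sM_s\,n^{1-j}\exp\Big(D_j\sum_{s\le i<n}a_i\Big). \tag{17}$$

Put $\varepsilon_0=(\log2)/(2D_2)$. We will find $s\asymp\xi$ with $1-m_s\le\varepsilon_0$.

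Let $\Phi\ge1$ be an absolute constant, to be chosen in Step 2. Put $n_1=\lfloor c_0^{1/\theta}\xi\rfloor$. Assume for now that $\eta\le\eta_0$, where $\eta_0\le c_0$ is small enough to ensure $n_1\ge e^\Phi$. By Proposition 6, $\phi_{n_1}\le1/4$, and there is an absolute $\delta>0$ with $2m_n-1\ge\delta$ for $n\ge n_1$.

Let $n_2$ be the first $n$ with $\phi_n>\Phi$, possibly infinite. By (13), $b_n\le2/3$ for all $n<n_2$.

*Step 2: zeros are rare at stage $n_2$.* Propositions 1b) and 4c) give $E\exp(cY_n/n)\le3/\kappa_n$. By Jensen's inequality, $EY_n\le Cn(1+\phi_n)$. Since $1-m_n=\lambda_nEY_n$, formulas (5) and (12) imply, for $n<n_2$,

$$\frac{1-m_{n+1}}{1-m_n}\le1-\frac{n(b_n-a_n)}{EY_n}\le\exp\Big(-c\,\frac{\phi_{n+1}-\phi_n}{1+\phi_n}\Big).$$

The constant $c$ does not depend on $\Phi$. If $n_2$ is finite, then

$$1-m_{n_2}\le\exp\Big(-c\int_{1/4}^{\Phi}\frac{d\phi}{1+\phi}\Big).$$

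Fix $\Phi$ so that this is at most $\varepsilon_0$. From here on, constants may depend on this fixed $\Phi$.

*Step 3: $n_2\le Cn_1$.* Let $n<n_2$. We square (6) and use $a_n\le1/2$, $b_n\le2/3$ and $n\le EX_n$. This gives

$$EX_{n+1}^2\le\Big(\frac1{1-a_n}+\frac{b_n}{1-b_n}\Big)EX_n^2+Cb_n(EX_n)^2 .$$

The factor in parentheses equals $\lambda_n/\lambda_{n+1}$. Since $EX_n\le1/\lambda_n$, the bounds (13) yield

$$\lambda_{n+1}EX_{n+1}^2\le\lambda_nEX_n^2+Cb_n/\lambda_n\le\lambda_nEX_n^2+C .$$

Hence $\lambda_nEX_n^2\le Cn$.

Now let $n_1\le n<n_2$ and $z=1-v$ with $0<v<1$. Then

$$Ez^{Y_n}\ge1-vEY_n,\qquad Ez^{X_n}\le1-vEX_n+\tfrac12v^2EX_n^2,\qquad 1-Ez^{X_n}Ez^{Y_n}\le v/\lambda_n .$$

With $v=c/n$ and $c$ small, (11) gives $I_n(z)\ge\delta-Cvn\ge\delta/2$. On the other hand, Proposition 3b) gives $I_n(z)\le(b_n-a_n)/v$.

By (12), $\phi_{n+1}-\phi_n\ge c/n$ for $n_1\le n<n_2$. Thus $n_2$ is finite and $n_2\asymp n_1\asymp\xi$.

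*Step 4: conclusion.* Apply (17) with $s=n_2$. Here $r_s\le r_{n_1}\le C/\xi$, and $M_s\le C_j\xi^j$ by Propositions 1b) and 4c). By (10),

$$\sum_{s\le i<n}a_i\le\varepsilon_0\{1+\log_2(n/s)\}.$$

The case $j=2$ therefore gives $1-m_n\le C(\xi/n)^{1/2}$. Inserting this into (10) shows that $\sum_{i\ge s}a_i\le C$. Now (17) gives $1-m_n\le C_j(\xi/n)^{j-1}$ for every $j$ and all $n\ge s$. For $n<s$ the assertion is trivial. This proves the proposition for $\eta\le\eta_0$.

Finally let $\eta>\eta_0$. Since $m_n$ increases with $p$, we have $1-m_n\le Cn^{-1/2}$. Hence $\sum_{i\ge1}a_i\le C$ by (10). Apply (17) with $s=1$, where $r_1\le1$ and $M_1=\sum_xx^jq^x\le C_jq$. □

### 4.3 Efficiency

**Theorem 1** *Assume (N). For all $\ell\ge1$, $k\ge1$ and $0<\varepsilon\le1$,*

$$\Pr\{|(S_\ell u)_0|\le\varepsilon\}\asymp\min(1,\varepsilon\ell^\theta),\qquad \Pr\{|(S_\ell u)_0|>\varepsilon\}\le C_k(1+\varepsilon\ell^\theta)^{-k}.$$

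*If also $Eu_0^2<\infty$, then*

$$E(S_\ell u)_0^2\asymp\ell^{-2\theta}.$$

**Proof of Theorem 1.** By thresholding, $\Pr\{(S_\ell u)_0\le\varepsilon\}$ equals $m_{\ell+1}$ evaluated at $p=\Pr(u_0\le\varepsilon)$. The lower tail is treated in the same way. Under (N) we have $p-1/2\asymp\varepsilon$ for $\varepsilon\le1$. The probability bounds follow from Propositions 6 and 7 and monotonicity in $p$. The case $p=1$ is trivial.

Taking $\varepsilon=c\ell^{-\theta}$ with small $c$ gives the lower bound on the mean square. For the upper bound, integrate $2\varepsilon\Pr\{|(S_\ell u)_0|>\varepsilon\}$ with $k=3$. The range $\varepsilon\le1$ contributes $O(\ell^{-2\theta})$. By the factor $q$ in Proposition 7, the range $\varepsilon>1$ contributes at most $C\ell^{-3\theta}Eu_0^2$. □

For Gaussian noise, the running median of width $2\ell+1$ has variance of order $1/\ell$. The efficiency of the cascade relative to it is therefore of order $\ell^{2\theta-1}\approx\ell^{-0.20}$.

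## 5 Application to time series

### 5.1 Removal of spiky noise and preservation of shifts

For an interval $J$, let $J^d$ be its enlargement by $d$ points on each side. The next result transfers the stationary bounds to data that are arbitrary outside $J^d$.

**Proposition 8** *Let $p=1/2+\eta$ with $0<\eta<1/2$.*

*a) Let $s$ be a power of two. With probability at least $1-Ce^{-cd/s}$, every binary record $y$ with $y=e$ on $J^d$ satisfies $S_jy=S_je$ on $J$ for all $j<s$.*

*b) Let $J$ have $\ell+1$ points and let $d\le\ell$. With probability at least $1-C_k(1+\eta d^\theta)^{-k}$, every binary record $y$ with $y\ge e$ on $J^d$ satisfies $S_\ell y=1$ on $J$.*

**Proof of Proposition 8.** a) We may assume $d\ge s$. In each margin of $J^d$, place disjoint intervals of lengths

$$d_n=\lfloor(d/3)(n/s)^{1/2}\rfloor,\qquad n=1,2,4,\dots,s/2,$$

ordered from the outside inwards. Their total length is less than $d$.

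Suppose that an interval with index $n$ contains no constant block of $2n$ points of $e^{(n)}$. Then at least $d_n/(4n)-2$ subsequent runs of ones, following its first boundary, are shorter than $2n$. By the renewal property and (10), this has probability at most $2^{2-d_n/(4n)}$. These probabilities sum to at most $Ce^{-cd/s}$.

If all the blocks exist, apply (S2) to $R_n,\dots,R_{2n-1}$ with the two blocks of index $n$. By induction on $n$, the two outputs agree between these blocks. This region contains $J$ and all intervals with larger index.

b) By order preservation we may assume $y=e$ on $J^d$. We may also assume that $d/\xi$ is large. Choose a power of two $s$ with $\sqrt{d\xi}/2<s\le\sqrt{d\xi}$. By a), $S_{s-1}y=e^{(s)}$ on $J$, except with probability $C\exp(-c\sqrt{d/\xi})$.

For $n=s,2s,4s,\ldots\le\ell$, put $n'=\min(2n,\ell+1)$. Require that $e^{(n)}=1$ on the first $n'$ and the last $n'$ points of $J$. A run of zeros has at least $n$ points, so it can meet such a block only by containing its first, its $n$th or its last point. The requirement therefore fails with probability at most $6(1-m_n)$. By Proposition 7, the sum over $n$ is at most $C_k(d/\xi)^{-k}$ for every $k$.

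If all requirements hold, (S2) carries the agreement on $J$ through $R_n,\dots,R_{n'-1}$ for each $n$. For the last $n$, the block is $J$ itself. □

Call a fixed stretch of the record *clean* if $v_t=0$ on it.

**Theorem 2** *Assume (3) and (N). Let $0\le d\le\ell$, $0<\varepsilon\le1$ and $k\ge1$. Each of the following statements holds with probability at least $1-C_k(1+\varepsilon d^\theta)^{-k}$, simultaneously for all values of the observations outside the clean stretches named in it.*

*a) If $J$ has $\ell+1$ points and $D=J^d$ is clean, then for all $t\in J$,*

$$\min_Dg-\varepsilon\le(S_\ell y)_t\le\max_Dg+\varepsilon. \tag{18}$$

*b) Suppose that a patch of at most $\ell-2d$ points has a clean stretch of $\ell+1+2d$ points immediately on each side. Then (18) holds throughout the patch, with $D$ the union of these two stretches.*

**Proof of Theorem 2.** Put $e_t=1_{\{u_t\ge-\varepsilon\}}$, so that $\eta\ge c\varepsilon$. On $D$, the indicator of $\{y_t\ge\min_Dg-\varepsilon\}$ is at least $e_t$. Proposition 8b) gives the lower bound in a). If $p=1$, this bound follows directly from (S1).

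For b), apply the same argument to both stretches. The thresholded output equals one on their two central intervals, which are separated by at most $\ell$ points. By (S1) it equals one in between. The upper bounds follow by changing signs. □

Consider an isolated deviating sequence of size $\delta\in(0,1]$ on a constant signal. Take $\varepsilon=\delta/10$ and let $d$ be a large multiple of $\delta^{-1/\theta}$. With high probability, the sequence is suppressed to within $\varepsilon$ if it lasts at most $\ell-2d$ points. If it lasts more than $\ell+2d$ points, its center is reproduced to within $\varepsilon$ with high probability. The undecided range comprises $4d$ durations, however large $\ell$ is.

### 5.2 Mean square error

Fix $0<\rho\le1/3$. Let $\mathcal G_N$ consist of the signals $g:\{1,\dots,N\}\to[0,1]$ for which the record splits into segments of at least $\rho N$ points, with $|g_{t+1}-g_t|\le1/N$ inside each segment. Let $\hat g$ be $S_\ell y$ truncated to $[0,1]$.

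**Theorem 3** *Assume (3) and (N), with $v=0$. For all sufficiently large $N$ and all $1\le\ell\le N$,*

$$\sup_{g\in\mathcal G_N}\frac1N\sum_{t=1}^NE(\hat g_t-g_t)^2\asymp\ell^{-2\theta}+\frac{\ell^2}{N^2},$$

*with constants depending only on $\rho$ and the noise distribution. The minimum over $\ell$ has order $N^{-2\theta/(1+\theta)}$, and this order is attained for $\ell\asymp N^{1/(1+\theta)}$.*

*The upper bound remains valid if $v$ is arbitrary on fixed patches of at most $\ell/2$ points, provided that at least $3\ell+1$ points separate them from each other and from the ends of the segments.*

**Proof of Theorem 3.** For the upper bound we may assume $3\ell+1\le\rho N$, since the error is at most one. Removing the patches from the segments leaves clean stretches of at least $3\ell+1$ points.

For $t$ in such a stretch, let $d$ be the smaller of $\ell$ and the distance from $t$ to the nearer end. There is an interval $J\ni t$ of $\ell+1$ points with $J^d$ inside the stretch. Integrating Theorem 2a) over $\varepsilon$, with $k=3$, gives

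$$E(\hat g_t-g_t)^2\le C\{(1+d)^{-2\theta}+\ell^2/N^2\}.$$

Since $2\theta<1$, the average of $(1+d)^{-2\theta}$ over the stretch is at most $C\ell^{-2\theta}$. For points in a patch, use Theorem 2b) with $d=\lfloor\ell/4\rfloor$.

For the first term of the lower bound, let $g=1/2$ and $\ell\le cN$. Put $e_t=1_{\{u_t\le\varepsilon\}}$. Apply Proposition 8a) with $\ell<s\le2\ell$ and $d=\lfloor N/8\rfloor$. For $t$ in the middle half of the record, Proposition 6 then gives

$$\Pr\{(S_\ell y)_t>1/2+\varepsilon\}\ge1/2-C\varepsilon\ell^\theta-Ce^{-cN/\ell}.$$

This is at least $1/4$ if $\varepsilon\ell^\theta$ and $\ell/N$ are sufficiently small. The mean square error is thus at least $c\ell^{-2\theta}$.

For the second term, let $\ell\ge8$, $j=\lfloor\ell/8\rfloor$ and $g_t=\operatorname{dist}(t,8j\mathbb Z)/N$. By Section 2.2, $\hat g$ is monotone on each period. For $1\le i\le j$, the signal is at most $j/N$ at positions $i$ and $7j+i$ of a period, and at least $3j/N$ at position $3j+i$. One of these three errors is therefore at least $j/N$. Complete periods cover at least half of the record, so the mean square error is at least $j^2/(16N^2)$.

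The first term dominates for $\ell<8$, and the second for $\ell>cN$. The two bounds therefore cover all cases. □

## 6 Conclusions

Removing outlier patches in order of their length gives a sharp distinction between patches and shifts, even for deviations of the size of the noise. No scale estimate is needed, and the Lipschitz constant stays at 1. The price is that the noise decays like $\ell^{-\theta}$ instead of $\ell^{-1/2}$. Since $1/3<\theta<1/2$, the resulting order $N^{-2\theta/(1+\theta)}$ lies strictly between the order $N^{-1/2}$ of one running median and the minimax order $N^{-2/3}$.

The results concern retrospective filtering with independent noise and well separated patches. Unlike the repeated median, the cascade is not equivariant under linear trends. We have determined orders of magnitude, but not a limit distribution for $\ell^\theta S_\ell u$. The proofs use the renewal structure and the symmetry of recursive medians, and they do not cover cascades of nonrecursive medians or LULU smoothers.
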